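# Bounded Dual Sets in Linear Semi-infinite Programming without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

For an arbitrary dual pair of linear semi-infinite programs in $n$ variables (Haar's duality), we characterize the boundedness of the dual feasible set and of the dual optimal set, assuming only that the set in question is nonempty. In both cases uniform boundedness is equivalent to boundedness of the sum of the variables, with the sharp factor $n$. It is also equivalent to a strong Slater condition on the constraints that carry multipliers (homogenized, for the feasible set). Related criteria are given for dual level sets, for single dual variables, and for convex programs.

## 1. INTRODUCTION

Let $T$ be an arbitrary nonempty set, and let $c,a_t\in R^n$ and $b_t\in R$, $t\in T$. This paper deals with the program

$$\operatorname{Inf}\ c'x\quad\text{s.t. } a_t'x\ge b_t,\quad t\in T, \tag{P}$$

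and its Haar dual

$$\operatorname{Sup}\ b(\lambda):=\sum_{t\in T}\lambda_tb_t\quad\text{s.t. }\sum_{t\in T}\lambda_ta_t=c,\quad \lambda\in R_+^{(T)}, \tag{D}$$

where $R_+^{(T)}$ is the cone of nonnegative functions on $T$ with finite support. We write $F$ and $\Lambda$ for the two feasible sets, and $v$ and $\Lambda^*$ for the value and the optimal set of (D). For a nonempty set $\Gamma\subset R_+^{(T)}$ put

$$\rho_t(\Gamma)=\sup_{\lambda\in\Gamma}\lambda_t,\qquad \|\Gamma\|_\infty=\sup_{t\in T}\rho_t(\Gamma),\qquad \|\Gamma\|_1=\sup_{\lambda\in\Gamma}\sum_{t\in T}\lambda_t .$$

As in [14], $\Gamma$ is called *bounded* if $\|\Gamma\|_\infty<\infty$.

For finite $T$ the subject goes back to Clark [7] and Williams [21]. Clark's theorem, that $F$ and $\Lambda$ cannot both be nonempty and bounded, has convex and conic versions [10, 19, 1]. Following Eckhardt [11], Goberna [14] characterized the boundedness of the dual sets for two classes of semi-infinite programs.

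* If $\Lambda\ne\varnothing$, $O_n\notin\operatorname{cl}\{a_t,\ t\in T\}$, and either the cone generated by the $a_t$ is closed or the $a_t$ can be rescaled to form a compact set, then $\Lambda$ is bounded if and only if $\{a_t'x>0,\ t\in T\}$ is consistent [14, Theorem 2.2].
* If $F\ne\varnothing\ne\Lambda$, $O_{n+1}\notin\operatorname{cl}\{(a_t,b_t),\ t\in T\}$, and the cone generated by the $(a_t,b_t)$ and $(O_n,-1)$ is closed, then $\Lambda^*$ is bounded if and only if $\dim F=n$ [14, Theorem 4.2].

Both equivalences fail for general data. A systematic account of the topic is in [15, Chap. 9], and continuous data on a compact index set are treated in [16]. For data that are merely bounded, Barragán, Hernández, Iusem, and Todorov [2] show that the conditions of the continuous case do not carry over, and give a sufficient condition for the boundedness of $\Lambda^*$. The dual boundedness characterized in [3] is a different property, namely $v<\infty$. We know of no earlier characterization of bounded $\Lambda$ or $\Lambda^*$ that covers all data.

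Our main results, Theorems 2.3 and 4.2, provide such characterizations. Let $J$ (resp. $J^*$) be the union of the supports of the elements of $\Lambda$ (resp. $\Lambda^*$). Then

* a nonempty $\Lambda$ is bounded if and only if $\{a_t'x\ge1,\ t\in J\}$ is consistent;
* a nonempty $\Lambda^*$ is bounded if and only if $\{a_t'x\ge b_t+\varepsilon,\ t\in J^*\}$ is consistent for some $\varepsilon>0$.

The problem (P) may be inconsistent or have a duality gap. Each theorem includes two further criteria, in which $J$ and $J^*$ do not appear, and determines the exact value of $\|\cdot\|_1$. For both sets $\|\cdot\|_1\le n\|\cdot\|_\infty$. This follows from an identity between the bounds of the dual variables and the asymmetry of a primal convex set (Theorem 2.2). We also determine exactly which systems satisfy the conclusions of Theorem 2.2 of [14] and the complementarity in Theorem 3.1 of [14]. Section 5 treats convex programs.

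Several tools are borrowed. The construction of $J$ in Lemma 2.1 is facial reduction [6], and $J$ is the core variety of the truncated moment problem [5, 8]. Theorem 2.2(I) is the maximal mass formula of that theory [9], applied on $J$. For polytopes, the link between maximal slacks and asymmetry is due to Belloni and Freund [4]. Polynomials in an infinitely large parameter were used as generalized solutions by Jeroslow and Kortanek [18]. Lemma 3.1 is a Lagrangian computation in the spirit of Freund [12].

We use the following notation. For $S\subset T$, $M_S$ is the convex cone generated by $\{a_t,\ t\in S\}$ and $O_n$, and $M=M_T$. The system $\{a_t'x\ge b_t,\ t\in S\}$ is denoted by $\sigma_S$, its solution set by $F_S$, and the problem of minimizing $c'x$ on $F_S$ by $(\mathrm P_S)$. We put $\Lambda_S=\{\lambda\in\Lambda:\operatorname{supp}\lambda\subset S\}$. The system $\sigma_S$ is *strongly Slater* if $a_t'x\ge b_t+\varepsilon$, $t\in S$, for some $x$ and some $\varepsilon>0$. Further, $F_0=\{x:a_t'x\ge0,\ t\in T\}$, and $e_t$ is the characteristic function of $\{t\}$. The ranks of $\{a_t,\ t\in J\}$ and $\{a_t,\ t\in J^*\}$ are $d$ and $d^*$. We agree that $1/\infty=0$, $1/0=\infty$, and $\inf\varnothing=\infty$.

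Three known theorems will be needed.

**THEOREM 1.1.** *Let $c\in\operatorname{ri}M_S$ and $\beta:S\to R$. Then*

$$\sup\Big\{\sum_t\lambda_t\beta_t:\lambda\in\Lambda_S\Big\}=\inf\{c'x:a_t'x\ge\beta_t,\ t\in S\},$$

*and the infimum is attained when it is finite.*

We recall the argument. Let $h(y)$ be the left-hand side with $y$ in place of $c$. The function $h$ is concave, and $h>-\infty$ exactly on $M_S$. Weak duality gives "$\le$", which settles the case $h(c)=\infty$. Otherwise there is an $x$ with $h(y)\le h(c)+x'(y-c)$ for all $y$ [20, Theorems 7.2 and 23.4]. The choice $y=O_n$ gives $c'x\le h(c)$. The choice $y=c+a_t$ gives $a_t'x\ge\beta_t$, because $h(c+a_t)\ge h(c)+\beta_t$.

**THEOREM 1.2** (Minkowski, Radon; see [17]). *For a nonempty compact convex set $B\subset R^n$, the minimum*

$$\operatorname{asym}B=\min\{\theta\ge0:\ z-B\subset\theta(B-z)\text{ for some }z\in B\}$$

*exists and is at most $\dim B$, with equality only for simplices.*

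**THEOREM 1.3** [20, Theorems 21.6 and 21.1]. (I) (Helly) *A finite family of convex sets in $R^n$ has a common point if any $n+1$ or fewer of its members have one.*

(II) *Let $h_1,\dots,h_m$ be real-valued convex functions on a nonempty convex set $X\subset R^n$. If no point of $X$ makes all of them negative, then $\sum_i\gamma_ih_i\ge0$ on $X$ for some nonzero $\gamma\in R^m_+$.*

## 2. BOUNDED DUAL FEASIBLE SETS

In this section $\Lambda\neq\varnothing$ and $\rho_t=\rho_t(\Lambda)$. Thus $\rho_t\in\,]0,\infty]$ for $t\in J$, and $\rho_t=0$ otherwise. We first obtain $J$ from the data.

**LEMMA 2.1.** *Put $J_0=T$. As long as $c\notin\operatorname{ri}M_{J_{j-1}}$, one can choose $x^j$ with $c'x^j=0$ and $a_t'x^j\ge0$ for $t\in J_{j-1}$, at least one inequality being strict. Put $J_j=\{t\in J_{j-1}:a_t'x^j=0\}$. Then:*

(I) *The process stops after $k\le n-d$ steps, and $J_k=J$. In particular, $c\in\operatorname{ri}M_J$.*

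(II) *The polynomial map $p(\tau)=\sum_{j=1}^k\tau^{k+1-j}x^j$ satisfies $c'p\equiv0$, $a_t'p\equiv0$ for $t\in J$, and $\lim_{\tau\to+\infty}a_t'p(\tau)=+\infty$ for $t\notin J$.*

*Proof.* (I) Suppose that $J\subset J_{j-1}$, so that $c\in M_{J_{j-1}}$. If $c$ is not in the relative interior of this cone, the cone has a nontrivial supporting hyperplane at $c$ [20, Theorem 11.6]. The hyperplane contains $O_n$, since $O_n$ and $2c$ belong to the cone. Its inner normal serves as $x^j$.

For $\lambda\in\Lambda$ we have $0=c'x^j=\sum_t\lambda_ta_t'x^j$, with nonnegative terms. Hence $J\subset J_j$. The rank of $\{a_t,\ t\in J_j\}$ drops at each step and is at least $d$, so the process stops with $k\le n-d$ and $c\in\operatorname{ri}M_{J_k}$. If $s\in J_k$, then $c-\varepsilon a_s\in M_{J_k}$ for small $\varepsilon>0$, whence $s\in J$.

(II) Only the last assertion needs comment. If $t\in J_{j-1}\setminus J_j$, the leading term of $a_t'p(\tau)$ is $(a_t'x^j)\tau^{k+1-j}$, and $a_t'x^j>0$. □

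Let $L$ be the linear span of $\{a_t,\ t\in J\}$, and define

$$Q=\{x\in L:a_t'x\ge0,\ t\in J\},\qquad B=\{x\in Q:c'x=1\}.$$

Since $c$ is interior to $M_J$ in $L$, there is a $\delta>0$ such that $c-\delta x/\|x\|\in M_J$ for all nonzero $x\in L$. Thus $c'x\ge\delta\|x\|$ on $Q$. It follows that $B$ is compact, and that each nonzero element of $Q$ is a positive multiple of an element of $B$. Put

$$\kappa=1+\operatorname{asym}B\quad\text{if }B\neq\varnothing,\qquad \kappa=0\quad\text{if }B=\varnothing .$$

By Theorem 1.2, $\kappa\le\dim Q\le d\le n$.

**THEOREM 2.2.** *If $\Lambda\neq\varnothing$, the following statements hold:*

(I) *$1/\rho_t=\max\{a_t'y:y\in B\cup\{O_n\}\}$ for every $t\in J$.*

(II) *There is an $\bar x$ such that $c'\bar x=\kappa$ and $1/\rho_t\le a_t'\bar x\le\kappa/\rho_t$ for all $t\in J$.*

(III) $\displaystyle\sup_{\lambda\in\Lambda}\sum_{t\in J}\lambda_t/\rho_t=\kappa$.

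*Proof.* We apply Theorem 1.1 with $S=J$, noting that $\Lambda_J=\Lambda$. As $c$ and the $a_t$, $t\in J$, lie in $L$, the variable $x$ can be restricted to $L$.

(I) The choice $\beta=e_t$ gives $\rho_t=\inf\{c'x:x\in Q,\ a_t'x\ge1\}$. Writing $x=\theta y$, with $y\in B$ and $\theta=c'x$, we get (I).

If $B=\varnothing$, then all the numbers $1/\rho_t$, $t\in J$, vanish, and (II) and (III) hold with $\bar x=O_n$. Let $B\ne\varnothing$. By (I), a point $x\in L$ satisfies

$$a_t'x\ge1/\rho_t,\qquad t\in J, \tag{2.1}$$

if and only if $x\in Q$ and $x-B\subset Q$.

(II) Take $z\in B$ with $z-B\subset(\kappa-1)(B-z)$, and put $\bar x=\kappa z$. Then $\bar x-B\subset(\kappa-1)B\subset Q$, so $\bar x$ satisfies (2.1). Also $c'\bar x=\kappa$, and $a_t'\bar x=\kappa a_t'z\le\kappa/\rho_t$ by (I).

(III) Let $x\in L$ satisfy (2.1), and put $\theta=c'x$. For $y\in B$, the point $x-y$ lies in $Q$ and $c'(x-y)=\theta-1$. Hence $\theta\ge1$ and $x-B\subset(\theta-1)B$. The point $z=x/\theta\in B$ therefore satisfies $z-B\subset(\theta-1)(B-z)$, which gives $\theta\ge\kappa$. Together with (II), this shows that the minimum of $c'x$ subject to (2.1) is $\kappa$. Now use Theorem 1.1 with $\beta_t=1/\rho_t$. □

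**COROLLARY 2.2.1.** *Let $\Lambda\ne\varnothing$, and let $N$ be a seminorm on the finitely supported functions on $T$ such that $N(\gamma)\le N(\lambda)$ whenever $0\le\gamma\le\lambda$. Put $r=\sup_{t\in T}N(e_t)\rho_t$, where $0\cdot\infty=0$. Then $N$ is bounded on $\Lambda$ if and only if $r<\infty$, and in that case $r\le\sup_\Lambda N\le\kappa r$.*

*Proof.* For $\lambda\in\Lambda$ we have $\lambda_tN(e_t)\le N(\lambda)$. If $r<\infty$, then also $N(\lambda)\le\sum_t\lambda_tN(e_t)\le r\sum_{t\in J}\lambda_t/\rho_t\le\kappa r$. □

**THEOREM 2.3.** *If $\Lambda\neq\varnothing$, the following statements are equivalent:*

(I) *$\Lambda$ is bounded.*

(II) *$\|\Lambda\|_1<\infty$.*

(III) *$O_n\notin\operatorname{cl}\operatorname{conv}\{a_t,\ t\in J\}$.*

(IV) *The system $\{a_t'x\ge1,\ t\in J\}$ is consistent.*

(V) *There are $\mu\ge0$ and a polynomial map $x:R\to R^n$, of degree at most $n-d$, such that $c'x(\tau)\equiv\mu$ and, for each $t\in T$, $a_t'x(\tau)\ge1$ for all sufficiently large $\tau$ (depending on $t$).*

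(VI) *There is a $\mu\ge0$ such that any $n+1$ or fewer of the inequalities $a_t'x\ge1$, $t\in T$, have a common solution with $c'x\le\mu$.*

*When they hold, $\|\Lambda\|_1$ is the minimum of $c'x$ over the solutions in* (IV), *and also the least $\mu$ in* (V) *and in* (VI). *Moreover,*

$$\|\Lambda\|_\infty\le\|\Lambda\|_1\le\kappa\|\Lambda\|_\infty\le d\,\|\Lambda\|_\infty\le n\|\Lambda\|_\infty. \tag{2.2}$$

*Proof.* The equivalence (I) ↔ (II) and the estimates (2.2) follow from Corollary 2.2.1 with $N(\lambda)=\sum_t|\lambda_t|$. The equivalence (III) ↔ (IV) is the strong separation theorem. We prove (II) → (IV) → (V) → (VI) → (II).

(II) → (IV) Theorem 1.1, with $S=J$ and $\beta\equiv1$, gives $\|\Lambda\|_1=\min\{c'x:a_t'x\ge1,\ t\in J\}$.

(IV) → (V) Let $x^0$ be a solution. Then $\mu:=c'x^0\ge\|\Lambda\|_1\ge0$ by weak duality. By Lemma 2.1, $x(\tau)=x^0+p(\tau)$ has the required properties.

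(V) → (VI) Given finitely many indices, take $x(\tau)$ with $\tau$ large. The number $\mu$ is unchanged.

(VI) → (II) Let $\lambda\in\Lambda$, $\lambda\neq0$. By Helly's theorem, the convex sets $\{x:a_t'x\ge1,\ c'x\le\mu\}$, $t\in\operatorname{supp}\lambda$, have a common point $x$. Then

$$\sum_t\lambda_t\le\sum_t\lambda_ta_t'x=c'x\le\mu .$$

Hence $\|\Lambda\|_1\le\mu$. Since the chain can be started with $c'x^0=\|\Lambda\|_1$, the assertion on the least $\mu$ follows. □

The six conditions in [14, Theorem 2.2] are: $\Lambda$ is bounded; no nonzero $\gamma\in R_+^{(T)}$ has $\sum_t\gamma_ta_t=O_n$; $M$ contains no line; $\{a_t'x>0,\ t\in T\}$ is consistent; no function $x\mapsto a_t'x$ vanishes identically on $F_0$; and $\dim F_0=n$. We can now give the weakest hypothesis for that theorem.

**COROLLARY 2.3.1.** *These six conditions are equivalent for every $c\in M$ if and only if either $M$ contains a line, or $\operatorname{cl}M$ contains no line and $\inf_{t\in T}\|a_t\|>0$.*

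*Proof.* If $M$ contains a line, there is a $\gamma\in R_+^{(T)}$ with $\sum_t\gamma_ta_t=O_n$, and an index $s$ with $\gamma_s>0$ and $a_s\ne O_n$. Then $\Lambda+R_+\gamma\subset\Lambda$ and $a_s'x=0$ on $F_0$, so all six conditions fail.

If $\operatorname{cl}M$ contains no line, its polar cone $F_0$ has an interior point $x$. Hence $a_t'x\ge\xi\|a_t\|$ for all $t$ and some $\xi>0$. If also $\inf_t\|a_t\|>0$, then $\inf_ta_t'x>0$ and all six conditions hold.

Conversely, suppose that $M$ contains no line and that the conditions are equivalent for every $c\in M$. Then all of them hold. From $\dim F_0=n$ we see that $\operatorname{cl}M$ contains no line. For $c\in\operatorname{ri}M$ we have $J=T$, and Theorem 2.3(III) gives $\inf_t\|a_t\|>0$. □

*Remarks.*

(1) Neither the factor $d$ in (2.2) nor the degree $n-d$ in (V) can be lowered.

EXAMPLE 2.1. Let $1\le d\le n$ and $m=n-d$, and let $u^1,\dots,u^n$ be the canonical basis. Let $T_1$ be the set of unit vectors whose first nonzero coordinate is positive and lies among the first $m$. Take

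$$T=T_1\cup\{u^{m+1},\dots,u^n\},\qquad a_t=t,\qquad c=u^{m+1}+\dots+u^n.$$

Multiplying $\sum_t\lambda_tt=c$ by $u^1,\dots,u^m$ in turn shows that $\lambda$ vanishes on $T_1$. So $\Lambda$ is a single point, with $\|\Lambda\|_\infty=1$ and $\|\Lambda\|_1=d$.

Suppose that $x(\tau)=y^0+\tau y^1+\dots+\tau^ky^k$, with $k<m$, is as in (V). Its last $d$ coordinates are eventually at least $1$ and have constant sum, so they are constant. Choose a nonzero $u\in R^m\times\{O_d\}$ orthogonal to $y^1,\dots,y^k$, with positive first nonzero coordinate. For every $\theta$, the normalization of $u-\theta u^n$ belongs to $T_1$. But $(u-\theta u^n)'x(\tau)\equiv u'y^0-\theta y^0_n$ is negative for large $\theta$, a contradiction.

(2) No criterion in terms of $c$ and $\operatorname{cl}\{a_t,\ t\in T\}$ can decide boundedness. In Example 2.1 with $d<n$, the vector $-u^n$ lies in $\operatorname{cl}T$, and adjoining it to $T$ makes $\Lambda$ unbounded. In the same example $\Lambda$ is bounded although $F_0$ is only the ray $R_+u^1$.

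(3) The constant $\kappa$ is the best one for each system, up to scaling of the constraints. If all $\rho_t$ are finite, replacing $a_t$ by $\rho_ta_t$ for $t\in J$ leaves $B$ unchanged and gives $\|\Lambda\|_1=\kappa\|\Lambda\|_\infty$, by Theorem 2.2(III). The value $\kappa=n$ occurs only if $B$ is an $(n-1)$-simplex.

(4) The number $n+1$ in (VI) cannot be replaced by $n$. Take $c=O_n$, and let the $a_t$ be the vertices of a simplex with $O_n$ in its interior. Any $n$ of them are linearly independent, but $\Lambda$ is a ray.

(5) Consider a feasible point of a differentiable program with any number of constraints $g_t\le0$. Its finitely supported Karush–Kuhn–Tucker multipliers form the set $\Lambda$ for $c=\nabla f$ and $a_t=-\nabla g_t$, $t$ active. Theorem 2.3 is thus a semi-infinite counterpart of Gauvin's theorem [13].

## 3. ON THE GROWTH OF THE DUAL VARIABLES

In this section $\Lambda\ne\varnothing$ and $v<\infty$, as happens whenever $F\neq\varnothing\neq\Lambda$. By Lemma 2.1 and Theorem 1.1, $(\mathrm P_J)$ is solvable and has value $v$. For $\alpha<v$ we consider the nonempty level set $\Lambda^\alpha=\{\lambda\in\Lambda:b(\lambda)\ge\alpha\}$.

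**LEMMA 3.1.** *Let $\alpha<v$ and $w:T\to R_+$, and write $w(\lambda)=\sum_tw_t\lambda_t$. Then*

$$\sup_{\lambda\in\Lambda^\alpha}w(\lambda)=\inf\Big\{\frac{c'x-\alpha}{\varepsilon}:\ \varepsilon>0,\ a_t'x\ge b_t+\varepsilon w_t,\ t\in J\Big\}.$$

*Proof.* For admissible $(x,\varepsilon)$ and $\lambda\in\Lambda^\alpha$ we have $\varepsilon w(\lambda)\le c'x-b(\lambda)\le c'x-\alpha$. This gives "$\le$".

Suppose that the supremum $r$ is finite. No point of the convex set $\{(w(\lambda),b(\lambda)):\lambda\in\Lambda\}$ has $w(\lambda)>r$ and $b(\lambda)>\alpha$. By Theorem 1.3(II) there are $\gamma_1,\gamma_2\ge0$, not both zero, with

$$\gamma_1(w(\lambda)-r)+\gamma_2(b(\lambda)-\alpha)\le0,\qquad\lambda\in\Lambda.$$

Here $\gamma_1>0$, because $\alpha<v$. Given $\eta>0$, define $\varepsilon$ by $1/\varepsilon=\gamma_2/\gamma_1+\eta$. Then

$$b(\lambda)+\varepsilon w(\lambda)\le\alpha+\varepsilon\,[r+\eta(v-\alpha)],\qquad\lambda\in\Lambda .$$

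Theorem 1.1, with $S=J$ and $\beta=b+\varepsilon w$, gives an admissible $x$ with $(c'x-\alpha)/\varepsilon\le r+\eta(v-\alpha)$. Let $\eta\to0$. □

**THEOREM 3.2.** *If $\Lambda\ne\varnothing$ and $\alpha<v<\infty$, the following statements are equivalent:*

(I) *$\Lambda^\alpha$ is bounded.*

(II) *$\|\Lambda^\alpha\|_1<\infty$.*

(III) *$\sigma_J$ is strongly Slater.*

*Moreover, $\|\Lambda^\alpha\|_1\le(n+1)\|\Lambda^\alpha\|_\infty$.*

*Proof.* Lemma 3.1 with $w\equiv1$ gives (II) ↔ (III). Next, $\{(\lambda,b(\lambda)-\alpha):\lambda\in\Lambda^\alpha\}$ is the dual feasible set of a program in $R^{n+1}$. That program has constraint vectors $(a_t,b_t)$ and $(O_n,-1)$, and cost vector $(c,\alpha)$. Theorem 2.2(III) gives

$$\sum_{t\in\operatorname{supp}\lambda}\lambda_t/\rho_t(\Lambda^\alpha)\le n+1,\qquad\lambda\in\Lambda^\alpha.$$

This proves the estimate, and hence (I) ↔ (II). □

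When $M$ is closed and $F\ne\varnothing\ne\Lambda$, exactly one of the functions $x\mapsto a_s'x$ on $F$ and $\lambda\mapsto\lambda_s$ on $\Lambda$ is bounded [14, Theorem 3.1]. In general this complementarity has to be replaced by a statement about rates. Indices $s\notin J$ need no discussion, since then $\lambda_s\equiv0$.

**THEOREM 3.3.** *If $\Lambda\ne\varnothing$, $v<\infty$, and $s\in J$, the following statements hold:*

(I) *$\lambda\mapsto\lambda_s$ is unbounded on $\Lambda$ if and only if $a_s'x=0$ for every solution of $\{a_t'x\ge0,\ t\in J\}$.*

(II) $\displaystyle\lim_{\alpha\to-\infty}\frac{\rho_s(\Lambda^\alpha)}{|\alpha|}=\frac1{\sup\{a_s'x-b_s:x\in F_J\}}$.

*Proof.* (I) The solution set is $Q+L^\perp$, so Theorem 2.2(I) applies.

(II) Lemma 3.1 with $w=e_s$ yields

$$\frac{\rho_s(\Lambda^\alpha)}{v-\alpha}=\inf\Big\{\Big(1+\frac{c'x-v}{v-\alpha}\Big)\frac1{a_s'x-b_s}:\ x\in F_J,\ a_s'x>b_s\Big\}.$$

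Since $c'x\ge v$ on $F_J$, each term decreases to $1/(a_s'x-b_s)$ as $\alpha\to-\infty$. The limit is thus an infimum over $\alpha$, and it commutes with the infimum over $x$. Finally, $(v-\alpha)/|\alpha|\to1$. □

In particular, if $c\in\operatorname{ri}M$, then $a_s'x$ is bounded on $F$ if and only if $\rho_s(\Lambda^\alpha)$ grows at least linearly in $|\alpha|$.

**PROPOSITION 3.4.** *Fix the vectors $a_t$ and an index $s\in T$. The following statements are equivalent:*

(I) *For all $b$ and $c$ with $F\ne\varnothing\ne\Lambda$, exactly one of $x\mapsto a_s'x$ on $F$ and $\lambda\mapsto\lambda_s$ on $\Lambda$ is bounded.*

(II) *$-a_s\notin(\operatorname{cl}M)\setminus M$.*

*Proof.* If $-a_s=\sum_t\gamma_ta_t$ with $\gamma\in R_+^{(T)}$, then $b_s\le a_s'x\le-b(\gamma)$ on $F$, while $\Lambda+R_+(\gamma+e_s)\subset\Lambda$. If $-a_s\notin\operatorname{cl}M$, there is a $y\in F_0$ with $a_s'y>0$. Then $a_s'x$ is unbounded on $F$, while $\lambda_s\le c'y/a_s'y$ on $\Lambda$.

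In the remaining case take $b=0$ and $c=O_n$. Then $a_s'x=0$ on $F$ because $-a_s\in\operatorname{cl}M$, and $\lambda_s=0$ on $\Lambda$ because $-a_s\notin M$. □

*Remarks.*

(1) By Theorem 2.2(II) and weak duality, each dual variable is bounded on $\Lambda$ if and only if $\{a_t'x>0,\ t\in J\}$ is consistent. This is weaker than the boundedness of $\Lambda$; see [14, Example 2.3].

(2) The two functions in Proposition 3.4 can both be unbounded.

EXAMPLE 3.1. Inf $x_2$ s.t. $x_1\ge0$ (index $s$) and $-2tx_1+x_2\ge-t^2$, $t\in R$.

Here $J=T$, $v=0$, and $F=\{x:x_1\ge0,\ x_2\ge x_1^2\}$, so $x_1$ is unbounded on $F$. By Lemma 3.1,

$$\rho_s(\Lambda^\alpha)=\inf_{x_1>0}\frac{x_1^2-\alpha}{x_1}=2\sqrt{|\alpha|}.$$

Thus the implication (III) → (II) of [14, Theorem 3.1] is false for general systems, contrary to Remark (1) of that section.

## 4. BOUNDED DUAL OPTIMAL SETS

We show that $\Lambda^*$ is the dual feasible set of a subproblem, which makes Section 2 applicable. That section holds trivially for an empty index set, where $\Lambda\ne\varnothing$ means $c=O_n$ and $\Lambda=\{0\}$.

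**LEMMA 4.1.** *Let $\Lambda\ne\varnothing$ and $v<\infty$. Let $x^*$ be an optimal solution of $(\mathrm P_J)$, and put $A=\{t\in J:a_t'x^*=b_t\}$. Then $\Lambda^*=\Lambda_A$. In particular, $\Lambda^*\neq\varnothing$ if and only if $c\in M_A$, and then $J^*$ is obtained by applying Lemma 2.1 to the index set $A$.*

*Proof.* We know that $x^*$ exists and that $c'x^*=v$. For $\lambda\in\Lambda$,

$$v-b(\lambda)=\sum_{t\in J}\lambda_t(a_t'x^*-b_t),$$

and all the terms are nonnegative. □

**THEOREM 4.2.** *If $\Lambda^*\neq\varnothing$, the following statements are equivalent:*

(I) *$\Lambda^*$ is bounded.*

(II) *$\|\Lambda^*\|_1<\infty$.*

(III) *$O_n\notin\operatorname{cl}\operatorname{conv}\{a_t,\ t\in J^*\}$.*

(IV) *$\sigma_{J^*}$ is strongly Slater.*

(V) *There are $\mu\ge0$, an integer $q\ge0$, and a curve $x(\tau)$, $\tau>0$, polynomial in $\tau$ and $1/\tau$, such that $c'x(\tau)=v+\mu\tau^{-q}$ and, for each $t\in T$, $a_t'x(\tau)\ge b_t+\tau^{-q}$ for all sufficiently large $\tau$.*

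(VI) *There is a $\mu\ge0$ such that, for each $S\subset T$ with at most $n+1$ elements, some $x$ satisfies*

$$a_t'x>b_t\quad\text{and}\quad c'x-v\le\mu(a_t'x-b_t),\qquad t\in S. \tag{4.1}$$

*When they hold, $\|\Lambda^*\|_1$ is the least $\mu$ in* (V) *and in* (VI), *and*

$$\|\Lambda^*\|_\infty\le\|\Lambda^*\|_1\le d^*\|\Lambda^*\|_\infty\le n\|\Lambda^*\|_\infty .$$

*Proof.* Since $\Lambda^*\ne\varnothing$, $v$ is finite and Lemma 4.1 applies. Theorem 2.3 for the index set $A$ gives (I) ↔ (II) ↔ (III) and the final estimates. It also shows that (III) is equivalent to the consistency of $\{a_t'y\ge1,\ t\in J^*\}$. This is equivalent to (IV), because $a_t'x-b_t=a_t'(x-x^*)$ for $t\in J^*$. It remains to prove (II) → (V) → (VI) → (II).

(II) → (V) Put $\mu=\|\Lambda^*\|_1$. Theorem 2.3 for $A$ provides a polynomial map $y$ with $c'y\equiv\mu$ such that, for each $t\in A$, $a_t'y(\tau)\ge1$ for large $\tau$. Take an integer $q\ge1$ greater than the degree of $y$. With the map $p$ of Lemma 2.1 for the original problem, define

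$$x(\tau)=p(\tau)+x^*+\tau^{-q}y(\tau).$$

Then $c'x(\tau)=v+\mu\tau^{-q}$, and $\tau^{-q}y(\tau)\to O_n$ as $\tau\to+\infty$. The slack $a_t'x(\tau)-b_t$ tends to $+\infty$ if $t\notin J$, and to a positive number if $t\in J\setminus A$. If $t\in A$, it equals $\tau^{-q}a_t'y(\tau)$. In all three cases it is eventually at least $\tau^{-q}$.

(V) → (VI) Take $x=x(\tau)$ with $\tau$ large. The number $\mu$ is unchanged.

(VI) → (II) For each $t$, the two inequalities in (4.1) define a convex set. Let $\lambda\in\Lambda^*$, $\lambda\ne0$. By Helly's theorem, some $x$ satisfies (4.1) with $S=\operatorname{supp}\lambda$. Put $\varepsilon=\min_{t\in S}(a_t'x-b_t)>0$. Then

$$\varepsilon\sum_t\lambda_t\le\sum_t\lambda_t(a_t'x-b_t)=c'x-v\le\mu\varepsilon .$$

Hence $\|\Lambda^*\|_1\le\mu$, which also proves the assertion on the least $\mu$. □

For bounded coefficients, the setting of [2], the criterion takes the dimensional form of [14, Theorem 4.2].

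**COROLLARY 4.2.1.** *Let $\Lambda^*\ne\varnothing$, and let $\{a_t,\ t\in J^*\}$ be bounded. Then $\Lambda^*$ is bounded if and only if $O_n\notin\operatorname{cl}\{a_t,\ t\in J^*\}$ and $\dim F_{J^*}=n$.*

*Proof.* If $\Lambda^*$ is bounded, the first condition follows from (III). The second follows from (IV), since a strong Slater point of a system with bounded $a_t$ is interior to the solution set. Conversely, an interior point $x$ of $F_{J^*}$ satisfies $a_t'x-b_t\ge\xi\|a_t\|$ for all $t\in J^*$ and some $\xi>0$. With the first condition, this gives (IV). □

*Remarks.*

(1) Since $\Lambda^*=\Lambda$ when $b=0$, Example 2.1 shows that the factor $d^*$ is sharp.

(2) The set $J^*$ cannot be replaced by $T$ or $J$, even for bounded coefficients.

EXAMPLE 4.1. Inf $x$ s.t. $x\ge0$ (index $0$) and $-x\ge-1/t$, $t=1,2,\dots$.

Here $\Lambda^*=\{e_0\}$, $J=T$, and $F=\{0\}$, so the system has no Slater point. By Theorem 3.2, every $\Lambda^\alpha$ with $\alpha<0=v$ is unbounded. Condition (V) holds with $x(\tau)=1/\tau$ and $q=\mu=1$.

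(3) The set $\Lambda^*$ can be bounded while (P) is inconsistent.

EXAMPLE 4.2. In Example 2.1 with $d<n$, let $b_t=1$ on $T_1$ and $b_t=0$ elsewhere. Then $\Lambda^*=\Lambda$ is a single point. Letting $t\to-u^n$ in $T_1$ gives $x_n\le-1$ on $F$, which contradicts the constraint $x_n\ge0$.

## 5. CONVEX PROGRAMS

Condition (VI) of Theorem 4.2 extends to the convex programs considered by Duffin [10] and Karney [19]. Let $X\subset R^n$ be a nonempty convex set, and let $f$ and $g_t$, $t\in T$, be real-valued convex functions on $X$. Consider the problem of minimizing $f$ on $X$ subject to $g_t\le0$, $t\in T$. The level sets of its Lagrangian dual are

$$\Delta^\alpha=\Big\{\lambda\in R_+^{(T)}:f+\sum_t\lambda_tg_t\ge\alpha\text{ on }X\Big\},\qquad\alpha\in R.$$

If the dual value is finite, the dual optimal set is one of them.

**THEOREM 5.1.** *If $\Delta^\alpha\ne\varnothing$, the following statements are equivalent:*

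(I) *$\Delta^\alpha$ is bounded.*

(II) *$\|\Delta^\alpha\|_1<\infty$.*

(III) *There is a $\mu>0$ such that, for each $S\subset T$ with at most $n+1$ elements, some $x\in X$ satisfies*

$$g_t(x)<0\quad\text{and}\quad f(x)-\alpha+\mu g_t(x)<0,\qquad t\in S. \tag{5.1}$$

*When they hold, $\|\Delta^\alpha\|_1$ is the infimum of these $\mu$, and $\|\Delta^\alpha\|_1\le(n+1)\|\Delta^\alpha\|_\infty$.*

*Proof.* We prove (I) → (III) → (II), since (II) → (I) is obvious.

(I) → (III) Let $r$ be the supremum of $\sum_t\lambda_t$ over those $\lambda\in\Delta^\alpha$ whose support has at most $n+1$ elements, with $r=0$ if there are none. Then $r\le(n+1)\|\Delta^\alpha\|_\infty$. Let $\mu>r$, and suppose that (5.1) has no solution for some $S$ with at most $n+1$ elements. By Theorem 1.3(II) there are $\gamma,\eta\in R_+^{(T)}$, supported in $S$ and not both zero, with

$$\sum_t\gamma_tg_t+\sum_t\eta_t(f-\alpha+\mu g_t)\ge0\quad\text{on }X.$$

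If $\eta=0$, then $\gamma\neq0$ and $\Delta^\alpha+R_+\gamma\subset\Delta^\alpha$, contradicting (I). Otherwise we may assume $\sum_t\eta_t=1$. Then $\gamma+\mu\eta$ belongs to $\Delta^\alpha$, is supported in $S$, and has sum at least $\mu>r$. This is again a contradiction.

(III) → (II) Let $\lambda\in\Delta^\alpha$, $\lambda\ne0$. By Helly's theorem, some $x\in X$ satisfies (5.1) with $S=\operatorname{supp}\lambda$. Put $\varepsilon=\min_{t\in S}(-g_t(x))>0$. Then

$$\varepsilon\sum_t\lambda_t\le-\sum_t\lambda_tg_t(x)\le f(x)-\alpha<\mu\varepsilon.$$

We have shown that $r\le\|\Delta^\alpha\|_1\le\inf\mu\le r$, which gives the last assertions. □

*Remarks.*

(1) The dual feasible set is $\Delta=\bigcup_\alpha\Delta^\alpha$. If it is nonempty, then $\|\Delta\|_1\le(n+1)\|\Delta\|_\infty$. It is then bounded if and only if one $\mu$ serves in (III) for all $\alpha$ with $\Delta^\alpha\ne\varnothing$.

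(2) The factor $n+1$ is sharp, here and in Theorem 3.2.

EXAMPLE 5.1. Let $X=R^n$, $f=0$, $\alpha=-1$, and $g_t(x)=y_t'x-1$, where $y_0,\dots,y_n$ are the vertices of an $n$-simplex with centroid $O_n$. Then $\Delta^\alpha$ consists of the constant functions with values in $[0,1/(n+1)]$.

(3) Condition (IV) of Theorem 4.2 has no literal convex analogue.

EXAMPLE 5.2. Let $X=R$, $f(x)=-x$, and $g_t(x)=x+tx^2$, $t=1,2,\dots$. The dual optimal set is $\Delta^0=\{\lambda\in R_+^{(T)}:\sum_t\lambda_t=1\}$. It is bounded and uses every index, yet $x=0$ is the only feasible point and all the constraints are active there.
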